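# A short convergence proof for a viscosity-type iteration for split variational inclusion and fixed point problems between Hilbert and Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Izuchukwu, Isiogugu and Okeke (2019) stated a strong convergence theorem for a viscosity-type iteration for finite families of split variational inclusions and type-one demicontractive mappings. The printed statement omits lower bounds on certain averaging weights that its proof uses, and we show that it is false without them. We give a short, self-contained proof of the theorem with these bounds restored. In fact, under the remaining hypotheses, the viscosity parameter need only be of smaller order than the weights. The proof consists of one descent inequality and one weak compactness argument. It needs no preliminary boundedness result, no division into cases and no auxiliary lemma on real sequences.

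**MSC:** 47H05; 47H09; 47H10; 47J25

**Keywords:** Split variational inclusion; Viscosity method; Demicontractive mapping; Maximal monotone mapping; Metric resolvent

## 1 Introduction

Let $H$ be a real Hilbert space. A variational inclusion asks for a zero of $M+N$, where $M:H\to2^H$ and $N:H\to H$. In a split problem, a linear image of the solution must also solve a second problem. Split problems go back to Censor and Elfving [8]. Moudafi [12] and Byrne et al. [7] studied them for monotone operators, and Takahashi and Yao [16] placed the second problem in a Banach space.

Izuchukwu, Isiogugu and Okeke [9] applied Moudafi's viscosity method [11] to find a point of

$$\Upsilon=\bigcap_{k=1}^K F(S^k)\cap\bigcap_{j=1}^J(M^j+N^j)^{-1}(0)\cap\bigcap_{i=1}^I(A^i)^{-1}\big((Q^i)^{-1}(0)\big).$$

We assume their setting throughout. The terminology is recalled in Section 2.

- **(A1)** $E$ is a uniformly convex and uniformly smooth real Banach space, $A^i:H\to E$ is bounded and linear, $Q^i:E\to2^{E^*}$ is maximal monotone, and $\mu^i>0$.
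- **(A2)** $M^j:H\to2^H$ is maximal monotone, $N^j:H\to H$ is $\alpha^j$-inverse strongly monotone, and $0<\lambda^j\le\lambda_n^j<2\alpha^j$.
- **(A3)** $S^k:H\to P(H)$ is type-one and demicontractive with coefficient $\theta^k\in[0,1)$, and $\mathrm{Id}-S^k$ is demiclosed at zero.
- **(A4)** $\Upsilon\ne\emptyset$, and the mappings $f_n:H\to H$ have a common Lipschitz constant $\bar\rho<1$ and converge pointwise to a mapping $f$.

For $c^1,\dots,c^L\in(0,1)$, put $c^{L+1}=1$ and

$$\hat c^{\,l}=c^{l+1}\prod_{t=1}^{l}(1-c^t),\qquad l=0,\dots,L.$$

These weights are positive, $\hat c^{\,0}=c^1$, and their sum telescopes to $1$. Take $\nu\in(0,1)$ and sequences $b_n,\beta_n,\eta_n^i,\alpha_n^j,\zeta_n^k$ in $(0,1)$; the first two are called $\beta_n^1,\beta_n^2$ in [9]. From any $x_1\in H$, Algorithm (3.1) of [9] reads

$$
\begin{cases}
r_n^i=A^ix_n-T_{\mu^i}^{Q^i}A^ix_n, & g_n^i=(A^i)^*J_Er_n^i,\\[2pt]
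w_n^0=x_n,\quad w_n^i=x_n-\gamma_n^ig_n^i, & w_n=\sum_{i=0}^I\hat\eta_n^iw_n^i,\\[2pt]
y_n^0=w_n,\quad y_n^j=J_{\lambda_n^j}^{M^j}(w_n-\lambda_n^jN^jw_n), & y_n=\sum_{j=0}^J\hat\alpha_n^jy_n^j,\\[2pt]
u_n^0=x_n,\quad u_n^k\in P_{S^k}x_n, & u_n=\sum_{k=0}^K\hat\zeta_n^ku_n^k,\\[2pt]
z_n=\beta_nx_n+(1-\beta_n)(\nu u_n+(1-\nu)y_n),\\[2pt]
x_{n+1}=b_nf_n(x_n)+(1-b_n)z_n.
\end{cases}\tag{1.1}
$$

The stepsize $\gamma_n^i\ge0$ is arbitrary if $r_n^i=0$. Otherwise, for a fixed $\epsilon^i>0$,

$$\epsilon^i<\gamma_n^i<\frac{2\|r_n^i\|^2}{\|g_n^i\|^2}-\epsilon^i.\tag{1.2}$$

This is the rule as given in [9, Lemma 3.1], with a squared denominator, on which the proof in [9] depends. The control conditions are:

- **(C1)** $b_n\to0$ and $\sum_n b_n=\infty$.
- **(C2)** $\beta_n\ge\epsilon_1>0$ and $\zeta_n^1\ge\theta:=\max_k\theta^k$.

In this notation, the main theorem of [9] makes the following assertion.

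**Statement 1.1** ([9, Theorem 3.2]) *Assume (A1)–(A4), with $f_n\to f$ uniformly on bounded sets, and (C1), (C2). Suppose that*

$$\liminf_n\hat\eta_n^i>0,\qquad\liminf_n\hat\alpha_n^j>0,\qquad\liminf_n\hat\zeta_n^k(\zeta_n^1-\theta^k)>0\tag{1.3}$$

*for all $i,j,k\ge1$ other than $i=I-1$, $j=J-1$ and $k=K-1$. Then $\{x_n\}$ converges strongly to a point of $\Upsilon$.*

**Remark 1.2** Statement 1.1 is false as printed. Its proof uses two further assumptions:

1. $\limsup_n\beta_n<1$, at [9, (3.12), (3.16)];
2. condition (1.3) for the three excluded indices, at [9, (3.12), (3.18), (3.20)].

Example 5.1 shows that none of these four bounds can simply be dropped. By the *corrected theorem* we mean Statement 1.1 with them added.

Theorems of this type are usually proved in three stages. One shows that the iterates are bounded, treats the monotone and nonmonotone cases separately using Maingé's lemma [10], and applies Xu's lemma [17]. This is the plan of [9]. Saejung and Yotkaew [15] packaged the two cases in a lemma on real sequences. Barros et al. [4] recently used another such lemma for Halpern's method in $\mathbb R^n$.

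The closest general result is the viscosity theorem of Aoyama and Kohsaka [2] for strongly quasi-nonexpansive sequences; see also [1]. To use it here, one would still have to establish its quasi-nonexpansiveness and demiclosedness hypotheses for the step $x_n\mapsto z_n$. The shortest direct technique known to us divides the residual by $b_n$, so that one subsequence suffices. We recall it from work on split problems such as that of Yao, Liou and Postolache [18]. It is combined with a boundedness argument and Xu's lemma.

**Question** Can the corrected theorem be proved directly, without any of the three stages?

We show that it can. Let $\omega_n$ be the least of the weights $\hat\eta_n^i,\hat\alpha_n^j,\hat\zeta_n^k$ with $i,j,k\ge1$. We replace (1.3) and the assumptions of Remark 1.2 by one weaker condition:

- **(C3)** $\displaystyle\frac{b_n}{(1-\beta_n)\,\omega_n}\to0$.

Under (A1)–(A4) and (C1)–(C3), we prove that $x_n$ converges to the point $p=P_\Upsilon f(p)$.

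We borrow the division by $b_n$ just mentioned, and make two simplifications. First, we examine only the indices at which a desired contraction estimate fails. The failure itself bounds both the iterate and the divided residual, and weak compactness then shows that there are only finitely many such indices. Second, a single residual controls all three families. Opial's argument [13] handles the composition of the split and forward–backward steps, so we never need to show that $w_n-x_n\to0$. No result of [9] is used.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. For a nonempty closed convex set $C\subset H$, the metric projection $P_C$ is nonexpansive, and $\langle x-P_Cx,q-P_Cx\rangle\le0$ for all $q\in C$.

Let $P(H)$ be the family of nonempty proximinal subsets of $H$, and let $\mathcal H$ be the Hausdorff distance. For $S:H\to P(H)$, put $F(S)=\{x:x\in Sx\}$ and $P_Sx=\{u\in Sx:\|x-u\|=d(x,Sx)\}$.

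- $S$ is *type-one* if $\|u-v\|\le\mathcal H(Sx,Sy)$ for all $x,y\in H$, $u\in P_Sx$ and $v\in P_Sy$.
- $S$ is *demicontractive* with coefficient $\theta\in[0,1)$ if $F(S)\neq\emptyset$ and $\mathcal H(Sx,Sq)^2\le\|x-q\|^2+\theta\,d(x,Sx)^2$ for all $x\in H$ and $q\in F(S)$.
- $\mathrm{Id}-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$. This is the usual meaning, and the one used in the proof in [9].

The normalized duality mapping $J_E:E\to E^*$ satisfies $\langle\xi,J_E\xi\rangle=\|\xi\|^2=\|J_E\xi\|^2$. If $Q:E\to2^{E^*}$ is maximal monotone and $\mu>0$, then for each $\xi\in E$ there is exactly one $t$ with $J_E(\xi-t)\in\mu Qt$ (see [6, 16]). The *metric resolvent* is $T_\mu^Q\xi=t$. For a bounded linear $A:H\to E$, put $r(x)=Ax-T_\mu^QAx$ and $g(x)=A^*J_Er(x)$. Then

$$\mu^{-1}J_Er(x)\in Q(Ax-r(x)).\tag{2.1}$$

If $M:H\to2^H$ is maximal monotone and $\lambda>0$, the resolvent $J_\lambda^M=(\mathrm{Id}+\lambda M)^{-1}$ is everywhere defined and nonexpansive [5]. Let $N$ be *$\alpha$-inverse strongly monotone*, that is, $\langle Nx-Ny,x-y\rangle\ge\alpha\|Nx-Ny\|^2$. Put $V_\lambda=J_\lambda^M(\mathrm{Id}-\lambda N)$. Its fixed points are exactly the zeros of $M+N$.

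The next two lemmas are standard. We include their proofs.

**Lemma 2.1** *Let $S,A,Q,M,N$ be as above, with $S$ type-one and demicontractive, and let $0<\lambda\le2\alpha$. Then $V_\lambda$ is nonexpansive, and $V_\lambda x$ is continuous in $\lambda$. Moreover:*

1. *$q\in F(S)$ if and only if $\|u-q\|^2\le\|x-q\|^2+\theta\|x-u\|^2$ for all $x\in H$ and $u\in P_Sx$;*
2. *$0\in(M+N)q$ if and only if $\|V_\lambda x-q\|^2\le\|x-q\|^2$ for all $x\in H$;*
3. *$0\in Q(Aq)$ if and only if $\langle g(x),x-q\rangle\ge\|r(x)\|^2$ for all $x\in H$.*

*Consequently $\Upsilon$ is closed and convex.*

*Proof* Nonexpansiveness follows from

$$\|x-y-\lambda(Nx-Ny)\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Nx-Ny\|^2.$$

If $y=V_\lambda x$, then $(x-y)/\lambda-Nx\in My$, so $y=J_\sigma^M\big(y+\frac\sigma\lambda(x-y)-\sigma Nx\big)$ for every $\sigma>0$. Hence $\|V_\sigma x-y\|\le|1-\sigma/\lambda|\,\|x-y\|$, which gives continuity.

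In each equivalence, "if" follows by taking $x=q$. For "only if", part 1 follows from the definitions because $P_Sq=\{q\}$, and part 2 follows from $V_\lambda q=q$. Part 3 is a rearrangement of $\langle Ax-r(x)-Aq,J_Er(x)\rangle\ge0$, which holds by (2.1) and monotonicity.

Once $\|q\|^2$ is cancelled, all these inequalities are continuous and affine in $q$. They therefore define closed convex sets. ∎

**Lemma 2.2** *Fix $x,q\in H$ and put $\Delta(v)=\|x-q\|^2-\|v-q\|^2$. Every finite convex combination $v=c_0x+\sum_{l\ge1}c_lv_l$ satisfies*

$$\Delta(v)\ge\sum_{l\ge1}c_l\big(\Delta(v_l)+c_0\|x-v_l\|^2\big).$$

*Proof* With $v_0=x$, expanding the inner products gives

$$\|v-q\|^2=\sum_{l\ge0}c_l\|v_l-q\|^2-\sum_{0\le l<m}c_lc_m\|v_l-v_m\|^2.$$

Keep only the terms with $l=0$ in the last sum. ∎

## 3 Main results

Throughout this section, (A1)–(A4) and (C1)–(C3) hold, and the sequences are generated by (1.1)–(1.2). Define the residual

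$$D_n=(1-\beta_n)\Big(\sum_{i=1}^I\hat\eta_n^i\|g_n^i\|^2+\sum_{j=0}^J\hat\alpha_n^j\|x_n-y_n^j\|^2+\sum_{k=1}^K\hat\zeta_n^k\|x_n-u_n^k\|^2\Big).$$

**Lemma 3.1** *There is $c>0$ such that $\|z_n-q\|^2\le\|x_n-q\|^2-cD_n$ for all $n$ and all $q\in\Upsilon$.*

*Proof* We drop the index $n$ and use $\Delta$ from Lemma 2.2. Let $\epsilon=\min_i\epsilon^i$. By Lemma 2.1(3) and (1.2),

$$\Delta(w^i)=2\gamma^i\langle g^i,x-q\rangle-(\gamma^i)^2\|g^i\|^2\ge\gamma^i\big(2\|r^i\|^2-\gamma^i\|g^i\|^2\big)\ge\|\epsilon g^i\|^2$$

for $i\ge1$; all terms vanish if $r^i=0$. Lemma 2.2 gives

$$\Delta(w)\ge\sum_{i\ge1}\hat\eta^i\|\epsilon g^i\|^2\ge0.\tag{3.1}$$

So far we have used only that $0\in Q^i(A^iq)$ for every $i$.

Write $z=\nu U+(1-\nu)Y$, where $U=\beta x+(1-\beta)u$ and $Y=\beta x+(1-\beta)y$. The weight of $x$ in $Y$ is $\beta\ge\epsilon_1$, and its weight in $U$ is $\beta+(1-\beta)\zeta^1\ge\theta+\epsilon_1(1-\theta)$. By Lemma 2.1, $\Delta(y^j)\ge\Delta(w)$ and $\Delta(u^k)\ge-\theta\|x-u^k\|^2$. Hence Lemma 2.2 yields

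$$
\begin{aligned}
\Delta(Y)&\ge(1-\beta)\Big(\Delta(w)+\epsilon_1\sum_{j\ge0}\hat\alpha^j\|x-y^j\|^2\Big),\\
\Delta(U)&\ge(1-\beta)\,\epsilon_1(1-\theta)\sum_{k\ge1}\hat\zeta^k\|x-u^k\|^2,\\
\Delta(z)&\ge\nu\Delta(U)+(1-\nu)\Delta(Y).
\end{aligned}
$$

Together with (3.1), these prove the lemma with $c=\nu(1-\nu)\min\{\epsilon\cdot\epsilon,\ \epsilon_1(1-\theta)\}$. ∎

**Lemma 3.2** *Suppose that $x_n\rightharpoonup\bar x$ and $D_n=O(b_n)$ as $n\to\infty$ through an infinite set of indices. Then $x_{n+1}\rightharpoonup\bar x$ through the same indices $n$, and $\bar x\in\Upsilon$.*

*Proof* All limits are taken through the given indices, along which $x_n$ and $f_n(x_n)$ are bounded. Convexity of $\|\cdot\|^2$ gives $\|z_n-x_n\|^2\le D_n\to0$. Since $b_n\to0$, it follows that $x_{n+1}\rightharpoonup\bar x$.

By (C3), $D_n/((1-\beta_n)\omega_n)\to0$, so

$$g_n^i\to0,\qquad x_n-y_n^j\to0,\qquad x_n-u_n^k\to0\qquad(i,j,k\ge1).$$

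The last limit and demiclosedness give $\bar x\in F(S^k)$ for every $k$.

For any $q\in\Upsilon$, Lemma 2.1(3) gives $\|r_n^i\|^2\le\|g_n^i\|\,\|x_n-q\|\to0$. Whenever $\xi^*\in Q^i\xi$, (2.1) and monotonicity give

$$0\le\langle A^ix_n-r_n^i-\xi,\ J_Er_n^i/\mu^i-\xi^*\rangle\to\langle A^i\bar x-\xi,-\xi^*\rangle.$$

By maximality, $0\in Q^i(A^i\bar x)$ for every $i$. Thus (3.1) applies with $q=\bar x$, and $\|w_n-\bar x\|\le\|x_n-\bar x\|$.

Finally, fix $j\ge1$ and form $V_\lambda$ from $M^j,N^j$. Pass to a subsequence on which $\lambda_n^j\to\lambda\in[\lambda^j,2\alpha^j]$, and put $\bar y=V_\lambda\bar x$. Since $x_n-y_n^j\to0$, Lemma 2.1 gives

$$\|x_n-\bar y\|\le\|V_{\lambda_n^j}w_n-V_{\lambda_n^j}\bar x\|+o(1)\le\|x_n-\bar x\|+o(1).$$

But weak convergence gives $\|x_n-\bar y\|^2-\|x_n-\bar x\|^2\to\|\bar x-\bar y\|^2$. Hence $\bar y=\bar x$, that is, $0\in(M^j+N^j)\bar x$. ∎

**Theorem 3.3** *Assume (A1)–(A4) and (C1)–(C3). Then every sequence $\{x_n\}$ generated by (1.1)–(1.2) converges strongly to the unique point $p\in\Upsilon$ with $p=P_\Upsilon f(p)$.*

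*Proof* The contraction $P_\Upsilon f$ has a unique fixed point $p$. Put

$$a_n=\|x_n-p\|^2,\qquad v_n=f_n(p)-p,\qquad\kappa=(1-\bar\rho^{\,2})/2.$$

We have $x_{n+1}-p-b_nv_n=b_n(f_n(x_n)-f_n(p))+(1-b_n)(z_n-p)$. Convexity and Lemma 3.1 therefore give

$$\|x_{n+1}-p-b_nv_n\|^2\le(1-2\kappa b_n)a_n-c(1-b_n)D_n.\tag{3.2}$$

In particular, $\|x_{n+1}-p\|\le\sqrt{a_n}+\|v_n\|$.

Fix $\delta>0$. We claim that, for all large $n$,

$$a_{n+1}-\delta\le(1-\kappa b_n)(a_n-\delta).\tag{3.3}$$

The left side of (3.2) is at least $a_{n+1}-2b_n\langle v_n,x_{n+1}-p\rangle$. So at every index where (3.3) fails,

$$\kappa(a_n+\delta)+c(1-b_n)\frac{D_n}{b_n}<2\langle v_n,x_{n+1}-p\rangle\le2\|v_n\|\big(\sqrt{a_n}+\|v_n\|\big).\tag{3.4}$$

Suppose there are infinitely many such indices. Since $v_n\to f(p)-p$, inequality (3.4) shows that $a_n$, and hence also $D_n/b_n$, is bounded along them. Choose among them a subsequence with $x_n\rightharpoonup\bar x$. By Lemma 3.2, $x_{n+1}\rightharpoonup\bar x\in\Upsilon$. Then (3.4) and $p=P_\Upsilon f(p)$ give

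$$0<\kappa\delta\le2\langle f(p)-p,\bar x-p\rangle\le0.$$

This contradiction proves the claim.

Iterating (3.3) from a large index $m$ and using $\sum b_n=\infty$, we obtain

$$a_{n+1}-\delta\le(a_m-\delta)\prod_{l=m}^n(1-\kappa b_l)\to0.$$

Thus $\limsup_n a_n\le\delta$ for every $\delta>0$, and $x_n\to p$. ∎

**Corollary 3.4** (Corrected form of [9, Theorem 3.2]) *Assume (A1)–(A4), (C1) and (C2). In place of (C3), suppose that $\limsup_n\beta_n<1$ and that (1.3) holds for all $i,j,k\ge1$. Then $\{x_n\}$ converges strongly to a point of $\Upsilon$.*

*Proof* Since $0\le\zeta_n^1-\theta^k\le1$, the hypotheses give $\liminf_n(1-\beta_n)\omega_n>0$. Hence (C3) follows from $b_n\to0$. ∎

**Remark 3.5** The argument in [9] also uses positive lower bounds for $\eta_n^1$ and $\alpha_n^1$, which are not among its hypotheses. It further uses nonexpansiveness of the metric resolvent, which can fail outside Hilbert spaces. The proof above needs neither.

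## 4 Application to a finite family of split convex minimization problems

Let $G_1^j:H\to(-\infty,\infty]$ and $G_2^i:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $F^j:H\to\mathbb R$ be convex and differentiable, with $1/\alpha^j$-Lipschitz gradient. Denote by $\Omega$ the set of $x\in\bigcap_kF(S^k)$ such that $x$ minimizes $F^j+G_1^j$ for every $j$, and $A^ix$ minimizes $G_2^i$ for every $i$.

**Theorem 4.1** *Suppose that $\Omega\ne\emptyset$. Take $M^j=\partial G_1^j$, $N^j=\nabla F^j$ and $Q^i=\partial G_2^i$ in (1.1)–(1.2), and let the remaining data satisfy (A1)–(A4) and (C1)–(C3). Then $\{x_n\}$ converges strongly to the unique point $p=P_\Omega f(p)$.*

*Proof* The subdifferential of a proper lower semicontinuous convex function on a Banach space is maximal monotone [14]. A $1/\alpha$-Lipschitz gradient of a convex function on $H$ is $\alpha$-inverse strongly monotone [3]. The first-order optimality conditions give $\Upsilon=\Omega$, so Theorem 3.3 applies. ∎

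## 5 Numerical examples

**Example 5.1** (Counterexamples to Statement 1.1) Let $H=E=\mathbb R$ and $I=J=K=2$. Start from the data

$$A^i=\mathrm{Id},\quad Q^i=M^j=N^j=0,\quad S^kx=\{x\},\quad\theta^k=0,\quad f_n\equiv1,\quad x_1=1,\quad b_n=\frac1{n+1}.$$

Let $\mu^i,\gamma_n^i,\alpha^j,\lambda^j,\lambda_n^j$ all equal $1$, and let $\epsilon^i,\epsilon_1,\nu,\beta_n,\eta_n^i,\alpha_n^j,\zeta_n^k$ all equal $1/2$. Now make exactly one of the following changes, in which superscripts are indices:

- (a) $S^1x=\{x/2\}$ and $\beta_n=1-b_n$;
- (b) $S^1x=\{x/2\}$ and $\zeta_n^2=b_n$;
- (c) $M^1=\mathrm{Id}$ and $\alpha_n^2=b_n$;
- (d) $Q^1=\mathrm{Id}$ and $\eta_n^2=b_n$.

In each case $\Upsilon=\{0\}$ and all hypotheses of Statement 1.1 hold. Indeed, (1.3) is required only for $i=j=k=2$, and those weights are at least $1/4$. In case (d), rule (1.2) reads $1/2<\gamma_n^1<3/2$. Each case violates exactly one of the four bounds in Remark 1.2.

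The only nontrivial inner step sends $x_n$ to $x_n/2$, and it enters $z_n$ with weight $b_n/8$. Hence

$$x_{n+1}=b_n+(1-b_n)\Big(1-\frac{b_n}{16}\Big)x_n.$$

If $x_n\ge\frac{16}{17}$, then $x_{n+1}\ge b_n+\big(1-\frac{17}{16}b_n\big)\frac{16}{17}=\frac{16}{17}$. So $x_n\ge\frac{16}{17}$ for all $n$, and $\{x_n\}$ does not converge to a point of $\Upsilon$.

In all four cases the quotient in (C3) equals $4$. Thus (C3) cannot be weakened to boundedness of that quotient.

**Example 5.2** The experiment in [9, Section 5] has $K=4$, $\theta^4=77/121$ and $\zeta_n^1=(77n+2)/(121n+1)$. Here $\zeta_n^1$ decreases to $\theta^4=\theta$, so (1.3) fails for $k=K$. However, (C1) and (C2) hold, $\beta_n\to1/5$, and every weight has a positive limit. Hence (C3) holds, and Theorem 3.3 covers this experiment.

## 6 Conclusion

The main theorem of [9] is false as printed, and true once the weight bounds in Remark 1.2 are restored. Under (A1)–(A4), (C1) and (C2), these bounds and (1.3) can be replaced by the weaker condition (C3), and the limit is the fixed point of $P_\Upsilon f$. Apart from the basic properties of the resolvents that define the algorithm, the convergence proof uses only the projection theorem, the contraction principle and weak sequential compactness in $H$.
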